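# A Direct Proof of the Approximation Guarantee for Block-Optimal Undercover Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The OptiBlock algorithm of Avellaneda and Villemaire covers 1's of a Boolean matrix with $k$ blocks that avoid its 0's. Their main theorem states that, started from zero matrices and using an exact rank-1 solver, it covers at least a fraction $1-(1-\frac1k)^k\ge 1-\frac1e$ of the optimum. We prove this theorem in full, missing entries included, from a lemma with a two-sentence proof and no outside result. The same lemma raises their guarantee for arbitrary block-optimal solutions from $\frac12$ to the classical local search ratio $\frac{k}{2k-1}$. We also show that the main ratio is exact for every $k$ when missing entries are allowed. The lemma is the classical averaging argument for greedy covering. Our proof therefore simplifies the treatment of OptiBlock, but it is not simpler than the shortest known analysis of greedy covering.

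## 1 Introduction

Given an $m\times n$ Boolean matrix $\boldsymbol X$ and an integer $k$, undercover Boolean Matrix Factorization (BMF) asks for matrices $\boldsymbol A_{m\times k}$ and $\boldsymbol B_{k\times n}$ whose Boolean product reproduces every 0 of $\boldsymbol X$ and as many 1's as possible. This one-sided requirement is natural when a false 1 is unacceptable, for instance when it would grant an access right.

A greedy approximation algorithm for this problem, phrased in terms of tiles, appears in (Geerts, Goethals, and Mielikäinen 2004). The "OptiBlock" algorithm of (Avellaneda and Villemaire 2022) goes further by re-optimizing one block at a time with a MaxSAT solver. Theorem 4 of that paper gives the ratio $1-(1-\frac1k)^k$. Its proof reduces the problem to Maximum Coverage and then cites the greedy guarantee from (Hochbaum 1996). A separate argument shows that every block-optimal solution is a $\frac12$-approximation.

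The greedy guarantee goes back to (Cornuéjols, Fisher, and Nemhauser 1977) for location problems and to (Nemhauser, Wolsey, and Fisher 1978) for monotone submodular functions. These works are also the origin of the local search ratio $\frac{k}{2k-1}$. The coverage case is treated in (Hochbaum and Pathria 1998), and a dual-fitting proof is given in (Chakrabarty and Cote 2023). The shortest argument we know is folklore: every greedy step closes at least a fraction $\frac1k$ of the distance to the optimum. Versions of it can be found in (Young 2004).

Our contribution is to apply this argument directly to an arbitrary step of OptiBlock. The reduction and the cited theorem are then unnecessary, and one inequality gives both guarantees. We did not find a proof simpler than the folklore argument itself, and we claim no credit for its idea. We do prove that it loses nothing on matrices with missing entries, even though it ignores both the rectangular shape of blocks and the improvements made after the first pass.

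Section 2 recalls the problem and the algorithm. Section 3 proves the two guarantees. Section 4, which those proofs do not need, shows that the main ratio is exact.

## 2 Definitions

Fix a matrix $\boldsymbol X\in\{0,1,null\}^{m\times n}$, where $null$ marks a missing entry, and an integer $k\ge1$.

For binary matrices $\boldsymbol A_{m\times k}$ and $\boldsymbol B_{k\times n}$, the Boolean product $\boldsymbol A\circ\boldsymbol B$ is the entrywise "OR" of the $k$ *blocks* $\boldsymbol A_{:,p}\circ\boldsymbol B_{p,:}$. The 1's of the $p$-th block form the rectangle $\{i\mid \boldsymbol A_{i,p}=1\}\times\{j\mid \boldsymbol B_{p,j}=1\}$, which may be empty.

**Definition 1.** *A block is* admissible *if its rectangle contains no 0 of $\boldsymbol X$. Its* trace *is then the set of 1's of $\boldsymbol X$ lying in the rectangle, and the block is said to* cover *these entries.*

**Definition 2.** *A $k$-undercover is a pair $\boldsymbol A,\boldsymbol B$ whose $k$ blocks are admissible. Its* value *is the number of 1's of $\boldsymbol X$ that they cover. We write $OPT$ for the largest possible value, and call $OPT$ minus the value the* gap.

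As in (Avellaneda and Villemaire 2022), approximation ratios compare the value with $OPT$.

**Definition 3.** *A $k$-undercover is* block-optimal *if its value cannot be increased by exchanging one block for another admissible block.*

Algorithm 1 restates OptiBlock in this notation. We call an iteration of the inner loop a *step* and an iteration of the outer loop a *pass*.

> **Algorithm 1:** OptiBlock (Avellaneda and Villemaire 2022)
>
> **Input:** A matrix $\boldsymbol X$ and a $k$-undercover $\boldsymbol A,\boldsymbol B$.
>
> **repeat**
> &emsp;**for** $p=1$ to $k$ **do**
> &emsp;&emsp;$C\leftarrow$ the set of 1's covered by the blocks other than block $p$
> &emsp;&emsp;Find an admissible block covering the most 1's outside $C$.
> &emsp;&emsp;If it covers more of them than block $p$ does, substitute it for block $p$.
> **until** a pass makes no substitution
> **return** $\boldsymbol A,\boldsymbol B$

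The original pseudo-code sets the positions of the other blocks to $null$ and asks for an optimal 1-undercover of the resulting matrix. This is the same operation, because that matrix has the same 0's as $\boldsymbol X$ and its 1's are the 1's of $\boldsymbol X$ outside $C$. We use only the specification of the rank-1 solver, namely that it is exact. It may break ties in any way.

## 3 Approximation Guarantees

In this section, we bound the gap left by a single step and deduce both guarantees from this bound.

**Lemma 1.** *After any step, the gap is at most $(1-\frac1k)(OPT-|C|)$, where $C$ is the set computed in that step.*

*Proof.* An optimal $k$-undercover covers at least $OPT-|C|$ entries outside $C$, so one of its $k$ blocks covers at least $\frac1k(OPT-|C|)$ of them. After the step, block $p$ covers at least as many entries outside $C$ as any admissible block, so the value is at least $|C|+\frac1k(OPT-|C|)$. □

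### 3.1 Starting from Zero Matrices

When block $p$ is empty, $OPT-|C|$ is simply the gap before the step. This gives the main theorem.

**Theorem 1** (Avellaneda and Villemaire 2022). *Started from $\boldsymbol A=\{0\}^{m\times k}$ and $\boldsymbol B=\{0\}^{k\times n}$, OptiBlock terminates and returns a block-optimal $k$-undercover of value at least*

$$\Big(1-\big(1-\tfrac1k\big)^k\Big)\,OPT\;\ge\;\big(1-\tfrac1e\big)\,OPT.$$

*Proof.* Every substitution lowers the gap, which is a nonnegative integer, so the algorithm terminates. Its last pass changes nothing, so the output is block-optimal.

The gap starts at $OPT$. Each of the first $k$ steps acts on an empty block, so by Lemma 1 it multiplies the gap by at most $1-\frac1k$. The final gap is therefore at most $(1-\frac1k)^k\,OPT$, which is at most $OPT/e$ because $1-\frac1k\le e^{-1/k}$. □

Note that the original statement prints the inequality between the two constants in the opposite direction. The direction above is the correct one.

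### 3.2 Arbitrary Block-Optimal Undercovers

The first paragraph of this proof holds for any initial $k$-undercover. The next bound therefore also applies to the variant OptiBlock\*, which starts from a heuristic solution. It is the local search bound of (Nemhauser, Wolsey, and Fisher 1978) in the present setting.

**Theorem 2.** *Every block-optimal $k$-undercover has value at least $\frac{k}{2k-1}\,OPT$.*

*Proof.* Let $v$ be the value and let $q=1-\frac1k$. For each block, consider the entries covered by that block alone. These $k$ sets are disjoint, so for some block $p$ there are at most $v/k$ such entries, and the other blocks cover a set $C$ with $|C|\ge qv$.

By block-optimality, a step on block $p$ changes nothing. Lemma 1 then gives

$$OPT-v\le q\,(OPT-qv),$$

that is, $(1-q)\,OPT\le(1-q^2)\,v$. Dividing by $1-q$ yields $OPT\le(1+q)\,v=\frac{2k-1}{k}\,v$. □

## 4 Tightness of the Analysis

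One might hope to get more from the shape of blocks or from the later passes. In this section, we show that this is impossible in the worst case when missing entries are allowed. Since OptiBlock is optimal for $k=1$, we assume $k\ge2$.

### 4.1 Realizing a Sequence of Gaps

Consider a run from zero matrices. Let $d_t$ be the gap after $t$ steps and let $g_t=d_{t-1}-d_t$ be the gain of step $t$. Then

$$k\,g_t\ge d_{t-1}\quad\text{for all }t\in[1,k],\qquad\qquad g_1\ge g_2\ge\dots\ge g_k.\tag{1}$$

The first condition is Lemma 1. The second holds because the block found at step $t+1$ was available at step $t$, when it would have gained at least as much.

We now prove a converse, up to scaling. The construction starts from the familiar grid of sets used for worst-case examples of greedy covering; see, e.g., (Hochbaum and Pathria 1998). We realize this grid with the blocks of a matrix and check that the later passes cannot improve on the first.

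**Theorem 3.** *Let $d_0>d_1>\dots>d_k\ge0$ be integers whose differences $g_t=d_{t-1}-d_t$ satisfy (1). There is a square matrix, with missing entries, on which some run of OptiBlock from zero matrices has the successive gaps $kd_0,\dots,kd_k$ in its first pass and makes no later substitution. If all inequalities in (1) are strict, this holds for every run from zero matrices.*

*Proof.* Let $V$ be the union of disjoint sets $V_{t,j}$, for $t\in[1,k+1]$ and $j\in[1,k]$, where $|V_{t,j}|=g_t$ for $t\le k$ and $|V_{k+1,j}|=d_k$. For $t,j\in[1,k]$, put

$$G_t=\bigcup_{i=1}^{k}V_{t,i},\qquad O_j=\bigcup_{s=1}^{k+1}V_{s,j}.$$

The sets $G_t$ are disjoint and $|G_t|=kg_t$. The sets $O_j$ partition $V$ and $|O_j|=d_0$. Index the rows and columns of $\boldsymbol X$ by $V$, and define

$$\boldsymbol X_{u,v}=\begin{cases}1&\text{if }u=v,\\ null&\text{if }u\ne v\text{ and some }G_t\text{ or }O_j\text{ contains both},\\ 0&\text{otherwise.}\end{cases}$$

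We identify the diagonal entry $(v,v)$ with $v$.

We first show that the traces are exactly the subsets of the sets $G_t$ and $O_j$. If $S$ is such a subset, the rectangle $S\times S$ is admissible and has trace $S$. Conversely, let $S$ be a trace, so that $S\times S$ contains no 0. If $S$ lies in no $O_j$, choose $u,v\in S$ in different parts of the partition $(O_j)$. Since $\boldsymbol X_{u,v}\neq0$, both lie in some $G_t$. Any $w\in S$ is in a different part from $u$ or from $v$, so it shares a set $G_s$ with that element, and disjointness forces $s=t$. Hence $S\subseteq G_t$.

In particular, $O_1,\dots,O_k$ are traces, so $OPT=|V|=kd_0$.

Now let $t\le k$ and suppose that the first $t-1$ steps selected $G_1,\dots,G_{t-1}$. Each $O_j$ has

$$g_t+\dots+g_k+d_k=d_{t-1}\le kg_t$$

uncovered entries. The set $G_s$ has none if $s<t$, and $kg_s\le kg_t$ if $s\ge t$. Thus step $t$ may select $G_t$, which lowers the gap from $kd_{t-1}$ to $kd_t$. If the inequalities in (1) are strict, $G_t$ is the only optimal trace.

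Finally, consider step $t$ of the second pass, with no substitution made so far in that pass. Here $C=\bigcup_{s\ne t}G_s$, and block $t$ covers $kg_t$ entries outside $C$. The other sets $G_s$ have no entry outside $C$, and each $O_j$ has $g_t+d_k\le d_{t-1}\le kg_t$ of them. So no substitution occurs in the second pass, and the algorithm stops. □

### 4.2 The Exact Ratio

Geometric sequences now give the worst case.

**Corollary 1.** *Let $k\ge2$ and allow missing entries. Some run of OptiBlock from zero matrices has ratio exactly $1-(1-\frac1k)^k$. Moreover, no tie-breaking rule guarantees a larger ratio.*

*Proof.* Take integers $0<a<b$ with $\frac ab\le1-\frac1k$, and let $d_t=a^tb^{k-t}$. Then $g_t=(1-\frac ab)\,d_{t-1}$, so (1) holds, and Theorem 3 gives a run of ratio $1-(\frac ab)^k$. The choice $a=k-1$, $b=k$ proves the first claim.

If $\frac ab<1-\frac1k$, all inequalities in (1) are strict, so every run from zero matrices has ratio $1-(\frac ab)^k$. Letting $\frac ab$ tend to $1-\frac1k$ from below proves the second claim. □

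**Example 1.** *For $k=2$ and $(d_0,d_1,d_2)=(4,2,1)$, the construction gives an $8\times8$ matrix with $O_1=\{1,2,3,4\}$, $O_2=\{5,6,7,8\}$, $G_1=\{1,2,5,6\}$ and $G_2=\{3,7\}$. OptiBlock may select $G_1$ and then $G_2$, covering 6 of the 8 diagonal entries. Exchanging $G_1$ for some $O_j$ gives the value 5, and exchanging $G_2$ gives the value 6. The algorithm thus stops at ratio $\frac34$.*

## 5 Conclusion

We have derived both approximation guarantees of (Avellaneda and Villemaire 2022), one of them in sharper form, from a single inequality about one step of OptiBlock. The proof of the main theorem is self-contained and takes a few lines, but its core is the classical averaging argument, which we have not simplified further.

We have also shown that the main ratio is exact when missing entries are allowed. This limits what any analysis can prove, although it does not exclude a different proof of the same bound. Our construction uses missing entries, so it does not determine the exact ratio on complete matrices.
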